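# Approximation of Functions over Coherent Dictionaries Using Locality

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a signal $\mathbf A$, a dictionary $\mathcal D$ and a budget $B$, the basic problem of highly nonlinear approximation is to find the combination of $B$ dictionary elements closest to $\mathbf A$. Gilbert, Muthukrishnan and Strauss solved it to within $1+\epsilon$ when the elements are nearly orthogonal and $B$ is small. Natural dictionaries, such as all line segments in a strip or all ReLU units, are far from orthogonal. For them, the known ways to come close to the optimum in both size and error take time exponential in $B$.

We give a quasi-polynomial approximation scheme for a broad class of such dictionaries in fixed dimension. For every signal of norm at most $1$ and every $B$, it finds $(1+\epsilon)B$ terms with error at most $(1+\epsilon)\,\mathrm{opt}+\tau$. Here $\mathrm{opt}$ is the best $B$-term error with coefficients bounded by $K$. The running time is $\exp\big((\epsilon^{-1}\log(BK/\tau))^{O(1)}\big)$. No incoherence, separation or conditioning is assumed. The class includes shallow ReLU and threshold networks under the Gaussian measure, tapered segmentlets with real endpoints, radial basis functions with free centers, and windowed sinusoids with real frequencies. The main step is a way to split the problem into independent pieces that tolerates massive cancellation among the optimal terms.

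## 1 Introduction

**1.1 Background on Natural Dictionaries** Let $\mathcal D=\{\phi_z\}$ be a family of vectors, called *atoms*, in a Hilbert space. For a signal with $\|\mathbf A\|\le1$, put
$$\mathrm{opt}_{B,K}(\mathbf A)=\inf\Big\{\Big\|\mathbf A-\sum_{i=1}^B\alpha_i\phi_{z_i}\Big\| : \alpha_i\in[-K,K]\Big\}.$$
Our running times depend on $K$ only through $\log K$, so $K$ limits the number of digits in a coefficient.

Gilbert, Muthukrishnan and Strauss [13] asked for algorithms that compete with the best $B$-term error on each individual signal. They wanted dictionaries that are large, natural for the application, and fast to use. Their algorithm needs coherence $O(\epsilon/B^2)$, which is at odds with naturalness, because two segments or neurons with nearby parameters are almost the same vector. To apply it to edges in images, they thinned the family of line segments to a dictionary of *segmentlets* and kept $B$ small. We ask whether natural dictionaries can be used without thinning, and for all $B$.

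**1.2 State of the Art** The coherence condition was relaxed to $O(1/B)$ [23, 19] and then replaced by restricted isometry [25]. In terms of the restricted condition number, there is a conditional lower bound on the number of terms needed by any efficient algorithm [18]. For arbitrary dictionaries the problem stays hard even if $B$ may be exceeded by an almost polynomial factor [11], and the general algorithms enumerate about $|\mathcal D|^{B-1}$ supports [15].

The closest positive results concern special coherent families. Villemoes [24] treats Walsh atoms with a quadratic loss in the number of terms. Binev and DeVore [5] obtain constant factors for tree approximation, where the error is a sum of local contributions from the outset. For sinusoids with real frequencies one can assume separation [7], or drop that assumption and use polynomially more terms [9].

For shallow networks, fitting $B$ ReLU units to $n$ points in $\mathbb R^k$ takes time $n^{O(kB)}$ [1] and is NP-hard already for $k=2$ [12]. Algorithms designed for Gaussian inputs, such as [8], also have $B$ in the exponent. We know of no earlier algorithm for these networks, even in the plane, that achieves constant factors in both width and error in time subexponential in $B$.

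**1.3 Greedy Methods and Thresholding** Greedy algorithms [4, 20] and ridgelet thresholding [6] do apply to coherent dictionaries. Their guarantees are rates of decay over a class of signals. An individual signal can have a $B$-term error far below the rate of its class, and those guarantees do not track it.

**1.4 Our Contributions**

- We define *local models* of a dictionary. Informally, the Gram operator is diagonal in a basis of waves on the parameter space, and the logarithm of its eigenvalues varies slowly. The coherence may be arbitrarily close to $1$. Every dictionary with a local model has the approximation scheme stated in the abstract (Theorem 2.1).
- We construct local models for translates, sinusoids, segmentlets and ridge functions (§3). In particular, for Gaussian inputs of fixed dimension, a shallow ReLU network within $1+\epsilon$ of optimal in both width and error can be found in quasi-polynomial time, for every target function (Theorem 3.1).

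We do not obtain polynomial time or exactly $B$ terms.

**1.5 Technical Overview** We cut the parameter space by randomly shifted grids and run a dynamic program on the resulting tree, following Arora [2]. A cluster of atoms affects coarse scales only through a few moments, as in the fast multipole method [14]. Tables are kept small by trimming, in the manner of [16].

The difficulty lies at the cuts. Optimal terms may be enormous and cancel to many digits, so an interaction across a cut can be far larger than the optimal error. Such interactions cannot be ignored, and there are too many to record.

We therefore share atoms between the two sides of a cut through a band-limited partition of unity, and we split the signal by the same partition. Multiplying by a band-limited function moves energy only between nearby waves. These have nearly equal eigenvalues, so cancellation survives inside each piece.

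Each piece is then charged in its own quadratic norm, which is the Cauchy–Schwarz device familiar from additive Schwarz methods [22]. The charges dominate the true error however the pieces are solved (Lemma 2.2). For the optimal representation they barely exceed it (Lemma 2.3).

## 2 Representation over Coherent Dictionaries

Throughout, $d$ and $C$ are constants and $L$ is a sufficiently large integer. On $\mathbb R^d$, $|\cdot|$ denotes the maximum norm. Coefficients of atoms are real, but other vectors may be complex.

**2.1 Local Models**

**DEFINITION 2.1.** *Let $\mathcal D=\{\phi_z:z\in Z_0\}$ with $Z_0\subseteq[-\frac12,\frac12]^d$. A* local model of order $L$ *consists of a finite set $Z_1\subseteq Z_0$, a measure space $Z$ with $Z_0\subseteq Z\subseteq\mathbb R^d$, a number $\Omega\ge1$, and a finite set $I$ of* modes.

*Each mode $\lambda$ has a function $u_\lambda$ on $Z$, a* frequency *$\rho_\lambda\ge1$, a* weight *$t_\lambda>0$, and a vector $e_\lambda$. The $e_\lambda$ are orthonormal in a Hilbert space containing the atoms and the signal. The $u_\lambda$ with $\rho_\lambda>1$ are orthonormal in $L^2(Z)$. The quantities $|I|$, $|Z_1|$, $\Omega$, $t_\lambda^{\pm1}$ and $\sup_{Z_0}|u_\lambda|$ are at most $2^{CL}$. Moreover:*

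*(a) (Diagonal form.) For $z\in Z_0$, the vector $\tilde\phi_z=\sum_\lambda t_\lambda\overline{u_\lambda(z)}e_\lambda$ is within $2^{-L}$ of $\phi_z$, and its part with $\rho_\lambda>\Omega$ has norm at most $2^{-L}$. Some $z'\in Z_1$ has $\|\phi_z-\phi_{z'}\|\le2^{-L}$.*

*(b) (Local rank.) Let $s,X\ge1$ and let $Q$ be a cube of side $s/X$. Some space of functions of dimension at most $(sL)^C$ approximates every $u_\lambda$ with $\rho_\lambda\le X$ to within $2^{-L^3}$, uniformly on $Q\cap Z_0$.*

*(c) (Slow variation.) Let $0<\gamma<1$, $\rho_\lambda\le4\Omega$, and $\omega\in\mathbb Z^d$ with $0<|\omega|\le\gamma^2\rho_\lambda/L^C$. Then some linear combination of the $u_{\lambda'}$ with*
$$|\log(\rho_{\lambda'}/\rho_\lambda)|\le\gamma,\qquad|\log(t_{\lambda'}/t_\lambda)|\le\gamma$$
*is within $2^{-L^3}$ of $\cos(2\pi\omega\cdot z)\,u_\lambda(z)$, both in $L^2(Z)$ and uniformly on $Z_0$.*

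The algorithm uses the frequencies, the weights, the values of $u_\lambda$ on $Z_1$, and the inner products $\langle\cos(2\pi\omega\cdot z)u_\lambda,u_{\lambda'}\rangle$. It reads the signal through the numbers $y_\lambda=\langle\mathbf A,e_\lambda\rangle$. We count arithmetic operations on reals.

Let $\nu$ be a finite list of *terms* $(\alpha,z)$, where $\alpha\in\mathbb R$ and $z\in Z_0$. Write
$$\hat\nu(\lambda)=\sum_{(\alpha,z)\in\nu}\alpha\,\overline{u_\lambda(z)},\qquad E(\nu)=\Big\|\mathbf A-\sum_{(\alpha,z)\in\nu}\alpha\tilde\phi_z\Big\|.$$
The residual has coordinate $y_\lambda-t_\lambda\hat\nu(\lambda)$ along $e_\lambda$. We transfer the signal and the list to $L^2(Z)$ by setting
$$F=\sum_{\rho_\lambda>1}\frac{y_\lambda}{t_\lambda}u_\lambda,\qquad[\nu]=\sum_{\rho_\lambda>1}\hat\nu(\lambda)u_\lambda .$$
Then, for $\rho_\lambda>1$,
$$y_\lambda-t_\lambda\hat\nu(\lambda)=t_\lambda\langle F-[\nu],u_\lambda\rangle.\tag{2.1}$$

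**2.2 Overall Algorithm** Assume $1\le B,K,1/\epsilon\le2^L$, and set
$$\eta=\frac1{\lceil100\cdot4^d\,dCL/\epsilon\rceil},\qquad\gamma=\frac{\epsilon^2}{1000},\qquad G_0=\frac{4L^{C+3}}{\eta\gamma^2}.$$
Let $J\ge0$ be the least integer with $G_02^{J+1}>\Omega$, so that $J\le CL$. Call a quantity *moderate* if it is at most $2^{O(L^2)}$, and *negligible* if it is at most $2^{-L^3/2}$ times a moderate quantity.

The algorithm builds a random tree of depth $J$ whose nodes are overlapping regions of $Z_0$. It makes the nodes at depth $j$ responsible for the modes of frequency about $G_02^j$, which defines a cost at each node. It then places at most $(1+\epsilon)B$ terms at the leaves so as to minimize the total cost, and outputs these terms.

**2.3 Algorithm Details**

**2.3.1 Splitting the Parameter Space**

**LEMMA 2.1.** *One can construct a random rooted tree with moderately many nodes and all leaves at depth $J$, together with a function $\chi_v$ on $\mathbb R^d$ and a region $R_v\subseteq Z_0$ for each node $v$, such that:*

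1. *$\chi_v\ge0$ and $\chi_{\rm root}=1$. At an internal node, $\chi_v$ is the sum of the functions of its children.*
2. *At depth $j$, $\chi_v$ is a combination of the functions $\cos(2\pi\omega\cdot z)$ with $\omega\in\mathbb Z^d$ and $|\omega|\le4L^32^j/\eta$. The coefficients are at most $1$ in magnitude.*
3. *At depth $j$, $R_v$ is covered by $O(1)$ cubes of side $2^{-j}$. It contains the regions of its children, and $\chi_v$ is negligible on $Z_0\setminus R_v$.*
4. *For $z\in Z_0$, the number $N(z)$ of leaves whose region contains $z$ satisfies $N(z)\ge1$ and $\mathbb E\,N(z)\le1+\epsilon/20$.*

*Proof.* Fix a level $j\in\{1,\dots,J\}$, and put $M=2^j/\eta$ and $r=L^3$. The function
$$\Big(\frac{\sin\pi Mx}{M\sin\pi x}\Big)^{2r}$$
is a nonnegative trigonometric polynomial of degree less than $rM$. It equals $1$ at $0$, so its mean is at least $1/(2rM)$. It is at most $4^{-r}$ for $1/M\le|x|\le1/2$. Let $\kappa$ be this function rescaled to have mean $1$.

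Tile the torus $\mathbb R^d/\mathbb Z^d$ by cubes $Q$ of side $2^{-j}$, using a uniformly random shift chosen independently for each $j$. Let $\beta_Q=1_Q*\kappa^{\otimes d}$, and let $Q^+$ be the $1/M$-neighborhood of $Q$. The $\beta_Q$ are nonnegative and sum to $1$, and $\beta_Q$ is negligible outside $Q^+$.

To obtain even functions, define for each unordered pair $\{Q,Q'\}$ the function
$$\beta_Q(z)\beta_{Q'}(-z)+\beta_{Q'}(z)\beta_Q(-z),$$
keeping only one of the two products when $Q=Q'$. These functions again sum to $1$. Each is negligible outside its region $(Q^+\cap-Q'^+)\cup(Q'^+\cap-Q^+)$.

A node at depth $j$ is a choice of one pair at each of the levels $1,\dots,j$. Its function is the product of the chosen functions, and its region is the intersection of $Z_0$ with the chosen regions. There are $2^{O(J^2)}$ nodes, and properties 1 and 3 are immediate. Property 2 holds because $\chi_v$ is even, takes values in $[0,1]$, and has degree at most $\sum_{i\le j}2L^32^i/\eta$ in each variable.

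At each level, $z$ lies in at least one and at most $4^d$ regions. It lies in exactly one unless $z$ or $-z$ is within $1/M$ of a grid hyperplane, which has probability at most $4d\eta$. By independence, $\mathbb E\,N(z)\le(1+4^{d+1}d\eta)^J\le e^{\epsilon/25}\le1+\epsilon/20$. ∎

A *configuration* assigns to each leaf $\ell$ a list of terms $(\alpha,z)$ with $z\in Z_1\cap R_\ell$ and $\alpha\in2^{-L^3}\mathbb Z\cap[-K,K]$, using at most $(1+\epsilon)B$ terms in all. We write $\nu_v$ for the list of all terms at the leaves below $v$.

**2.3.2 Splitting the Error** Choose $U$ and $U'$ independently and uniformly in $[0,1)$, and put $G=2^UG_0$. *Band $0$* consists of the modes with $\rho_\lambda<2G$. For $1\le j\le J$, *band $j$* consists of those with $G2^j\le\rho_\lambda<G2^{j+1}$. Modes in bands $1,\dots,J$ have $\rho_\lambda\le4\Omega$, and modes in no band have $\rho_\lambda>\Omega$. Let
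$$E_1(\nu)^2=\sum_{\lambda\text{ in some band}}|y_\lambda-t_\lambda\hat\nu(\lambda)|^2 .$$

Divide each band $j\ge1$ into *cells* according to which interval $[\epsilon(i+U'),\epsilon(i+1+U'))$ contains $\log t_\lambda$. A cell $c$ is thus the set of modes whose point $(\log\rho_\lambda,\log t_\lambda)$ lies in a certain rectangle. Let $c^+$ be the set of modes whose point lies within $\gamma$ of that rectangle in each coordinate. Let $t_c$ be the largest weight in $c$. Let $P_c$ and $P_{c^+}$ be the orthogonal projections of $L^2(Z)$ onto the spans of the corresponding $u_\lambda$.

Let $n_T$ be the number of nodes. For a node $v$ at depth $j\ge1$ and a cell $c$ of band $j$, define a vector and a positive definite operator on the range of $P_c$ by
$$r_{v,c}=P_c(\chi_vF-[\nu_v]),\qquad\Gamma_{v,c}=P_c\chi_vP_c+\frac{\epsilon}{n_T}\,\mathrm{Id}.$$
The costs are
$$\mathrm{cost}(v)=\sum_{c\text{ in band }j}t_c^2\,\langle\Gamma_{v,c}^{-1}r_{v,c},r_{v,c}\rangle,\qquad\mathrm{cost}(\text{root})=\sum_{\lambda\text{ in band }0}|y_\lambda-t_\lambda\hat\nu_{\rm root}(\lambda)|^2 .$$
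The cost of a configuration is the sum over all nodes. The weights, the vectors $r_{v,c}$ and the inverses $\Gamma_{v,c}^{-1}$ all have moderate size. Hence negligible changes in the $r_{v,c}$ or the $\hat\nu_v(\lambda)$ change the cost negligibly.

We first show that a cheap configuration has small error, even if its pieces were chosen independently of one another.

**LEMMA 2.2.** *Every configuration satisfies $E_1(\nu_{\rm root})^2\le(1+\epsilon)\,\mathrm{cost}$.*

*Proof.* Fix a cell $c$ of band $j\ge1$, and let $v$ range over the nodes at depth $j$. Since $\sum_v\chi_v=1$, we have
$$r:=\sum_vr_{v,c}=P_c(F-[\nu_{\rm root}]),\qquad\sum_v\Gamma_{v,c}\preceq(1+\epsilon)\,\mathrm{Id}.$$
By Cauchy–Schwarz,
$$\|r\|^2=\sum_v\langle r_{v,c},r\rangle\le\Big(\sum_v\langle\Gamma_{v,c}^{-1}r_{v,c},r_{v,c}\rangle\Big)^{1/2}\Big(\sum_v\langle\Gamma_{v,c}r,r\rangle\Big)^{1/2}.$$
So $\|r\|^2\le(1+\epsilon)\sum_v\langle\Gamma_{v,c}^{-1}r_{v,c},r_{v,c}\rangle$. By (2.1), the cell contributes at most $t_c^2\|r\|^2$ to $E_1^2$. Sum over the cells and add band $0$. ∎

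We now show that every representation can be split at almost no loss.

**LEMMA 2.3.** *Fix a list $\nu^*$ of at most $B$ terms $(\alpha_i,z_i)$ with $z_i\in Z_1$ and $|\alpha_i|\le K$. With probability at least $9/10$, some configuration has cost at most*
$$e^{4\epsilon}\big(E_1(\nu^*)^2+\epsilon E(\nu^*)^2\big)+\text{negligible}.$$

*Proof.* For each $i$ and each leaf $\ell$ with $z_i\in R_\ell$, give $\ell$ the term $(\alpha_i\chi_\ell(z_i),z_i)$, with its coefficient rounded toward zero. This uses $\sum_iN(z_i)$ terms. By Markov's inequality applied to $\sum_i(N(z_i)-1)$, the number exceeds $(1+\epsilon)B$ with probability at most $1/20$. By Lemma 2.1, up to a negligible error,
$$\hat\nu_v(\lambda)=\sum_i\alpha_i\chi_v(z_i)\overline{u_\lambda(z_i)}.\tag{2.2}$$

Fix a node $v$ at depth $j\ge1$ and a cell $c$ of band $j$. Put $s_c=P_{c^+}(F-[\nu^*])$. We claim that
$$r_{v,c}=P_c(\chi_vs_c)+\text{negligible}.\tag{2.3}$$
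Let $\lambda\in c$. Every $\omega$ occurring in $\chi_v$ satisfies
$$|\omega|\le4L^32^j/\eta=\gamma^2G_02^j/L^C\le\gamma^2\rho_\lambda/L^C,$$
and there are moderately many such $\omega$. By slow variation, $\chi_vu_\lambda$ is negligibly close to some $w$ in the range of $P_{c^+}$, both in $L^2(Z)$ and uniformly on $Z_0$.

The $L^2$ estimate gives $\langle\chi_vF,u_\lambda\rangle\approx\langle F,w\rangle$, where $\approx$ hides negligible errors. The uniform estimate and (2.2) give $\hat\nu_v(\lambda)\approx\sum_i\alpha_i\overline{w(z_i)}=\langle[\nu^*],w\rangle$. Therefore
$$\langle r_{v,c},u_\lambda\rangle\approx\langle F-[\nu^*],w\rangle=\langle s_c,w\rangle\approx\langle\chi_vs_c,u_\lambda\rangle,$$
which proves (2.3).

Next let $p=\Gamma_{v,c}^{-1}P_c(\chi_vs_c)$. Since $\chi_v\ge0$,
$$\langle\Gamma_{v,c}p,p\rangle=\langle\chi_vs_c,p\rangle\le\langle\chi_vs_c,s_c\rangle^{1/2}\langle\chi_vp,p\rangle^{1/2}\le\langle\chi_vs_c,s_c\rangle^{1/2}\langle\Gamma_{v,c}p,p\rangle^{1/2}.$$
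So the cell $c$ contributes at most $t_c^2\langle\chi_vs_c,s_c\rangle$ to $\mathrm{cost}(v)$, plus a negligible amount. Over the nodes at depth $j$, these contributions sum to $t_c^2\|s_c\|^2$.

For $\lambda\in c^+$ we have $t_c\le e^{2\epsilon}t_\lambda$. Let $m_\lambda$ be the number of cells with $\lambda\in c^+\setminus c$. By (2.1),
$$\mathrm{cost}\le e^{4\epsilon}\Big(E_1(\nu^*)^2+\sum_\lambda m_\lambda|y_\lambda-t_\lambda\hat\nu^*(\lambda)|^2\Big)+\text{negligible}.$$
Always $m_\lambda\le4$. Also $m_\lambda=0$ unless $(\log\rho_\lambda,\log t_\lambda)$ is within $\gamma$ of a line of the randomly shifted grid of rectangles. That event has probability at most $2\gamma/\log2+2\gamma/\epsilon\le\epsilon/200$. The last sum therefore has expectation at most $\epsilon E(\nu^*)^2/50$, and it exceeds $\epsilon E(\nu^*)^2$ with probability at most $1/50$. ∎

**2.3.3 The Dynamic Program**

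**LEMMA 2.4.** *A configuration whose cost is negligibly above the minimum can be found in time $\exp((L/\epsilon)^{O(1)})$.*

*Proof.* Let $v$ have depth $j$. A *partial solution* at $v$ is an assignment of terms to leaves below $v$, obeying the rules for configurations. Its *signature* is the vector of the numbers $\hat\nu_v(\lambda)$ for $\lambda$ in bands $0,\dots,j$, measured in the maximum norm. A partial solution affects the costs of $v$ and its ancestors only through its signature.

We first count signatures. The modes in question have frequency below $X=G2^{j+1}$, and $R_v$ is covered by $O(1)$ cubes of side $2^{-j}=2G/X$. By local rank, all signatures at $v$ lie within $2BK2^{-L^3}$ of a single subspace of dimension
$$D=O((2GL)^C)=(L/\epsilon)^{O(1)}.$$
They also have moderate norm. Put $\theta=2^{-L^3/2}$. By a volume argument in this subspace, any set of signatures with pairwise distances above $\theta$ has at most $2^{O(L^3D)}$ members.

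We build a table of partial solutions for each node, from the leaves up. Each entry records its number of terms and the cost accumulated so far. To *merge* two tables, form all unions of one entry from each that have at most $(1+\epsilon)B$ terms, adding their costs. Then scan the unions in order of increasing cost. Discard a union if one already kept has the same number of terms and a signature within $\theta$.

At a leaf, merge $\lfloor(1+\epsilon)B\rfloor$ copies of the table of all lists with at most one term. That table has $2^{O(L^3)}$ entries. At an internal node, merge the children's tables one at a time. In both cases, finish by adding $\mathrm{cost}(v)$ to every entry. Return the cheapest entry at the root. Every table has $2^{O(L^3D)}$ entries and there are moderately many merges, which gives the running time.

For correctness, take an optimal configuration and follow the merges in order. Whenever the relevant part of the current configuration is discarded, replace it by the entry that caused the discard. This preserves the number of terms and does not raise the cost accumulated within the part. It changes the costs of the current node and its ancestors negligibly, and changes no other cost. After moderately many replacements we reach an entry of the root table. ∎

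**2.3.4 Putting It All Together**

**THEOREM 2.1.** *Fix $d$ and $C$. Suppose we are given a local model of order $L$ for $\mathcal D$, a signal with $\|\mathbf A\|\le1$, and parameters $1\le B,K,1/\epsilon\le2^L$. In time $\exp((L/\epsilon)^{O(1)})$ we can find a representation $\mathbf R$ of at most $(1+\epsilon)B$ terms such that, with probability at least $9/10$,*
$$\|\mathbf A-\mathbf R\|\le(1+O(\epsilon))\,\mathrm{opt}_{B,K}(\mathbf A)+O(BK2^{-L}).$$

*Proof.* Take a representation with error within $2^{-L}$ of optimal, and move its atoms to $Z_1$. By (a), the resulting list has $E(\nu^*)\le\mathrm{opt}_{B,K}(\mathbf A)+O(BK2^{-L})$. Let $\nu$ be the list found by Lemma 2.4. By Lemmas 2.2 and 2.3, with probability at least $9/10$,
$$E_1(\nu)^2\le E_1(\nu^*)^2+O(\epsilon)E(\nu^*)^2+\text{negligible}.$$

Write $E^2=E_1^2+E_2^2$. Then $E_2$ is the norm of the part of the residual orthogonal to all $e_\lambda$ in the bands. Modes in no band have frequency above $\Omega$, so (a) gives $|E_2(\nu)-E_2(\nu^*)|\le3BK2^{-L}$. Hence $E(\nu)\le(1+O(\epsilon))E(\nu^*)+O(BK2^{-L})$. Replacing each $\tilde\phi_z$ by $\phi_z$ adds at most $2BK2^{-L}$. ∎

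Rescaling $\epsilon$ and taking $L=\log_2(BK/(\epsilon\tau))+O(1)$ gives error $(1+\epsilon)\,\mathrm{opt}+\tau$. Since all inverses are moderate, $L^{O(1)}$ bits of precision suffice.

The proof only multiplies the coefficients of $\nu^*$ by numbers in $[0,1]$. So the theorem also holds when coefficients must be nonnegative, and when the parameters are confined to any given subset of $Z_0$ of size $2^{O(L)}$.

## 3 Special Dictionaries

We now construct local models. In each case $C$ depends only on the family of dictionaries, and the model can be computed to the required precision within the time bound of Theorem 2.1.

**3.1 Translates and Sinusoids**

**LEMMA 3.1.** *Suppose an isometry into $L^2(\mathbb R^d)$ takes $\phi_z$ to $m(\xi)e^{-2\pi i\xi\cdot z}$, where $m\ge0$ and $\|m\|_2=1$. Suppose that $\int_{|\xi|>\Omega_0}m^2\le4^{-L-2}$ for some $\Omega_0=2^{O(L)}$. Suppose also that, for each $\theta=2^{-O(L)}$, the function $\log\max(m,\theta)$ is locally Lipschitz on $|\xi|\ge1$, with gradient at most $L^{O(1)}/|\xi|$. Then $\mathcal D$ has a local model of order $L$.*

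*Proof.* Let $\Omega=\Omega_0+3$, $\theta=2^{-L-2}(25\Omega)^{-d/2}$ and $m_\theta=\max(m,\theta)$. Let $P$ be a sufficiently large constant integer multiple of $2^L$. The modes are the points $\xi\in P^{-1}\mathbb Z^d$ with $\rho_\xi:=2+|\xi|\le12\Omega$. With $S_\xi$ the cube of side $1/P$ centered at $\xi$, put
$$t_\xi=\|m_\theta1_{S_\xi}\|_2,\qquad e_\xi=m_\theta1_{S_\xi}/t_\xi,\qquad u_\xi(z)=e^{2\pi i\xi\cdot z}.$$
The $u_\xi$ are orthonormal on $Z=[-P/2,P/2]^d$ with normalized measure.

Passing from $\phi_z$ to $\tilde\phi_z$ drops a tail, raises $m$ to $m_\theta$, and freezes the phase on each $S_\xi$. Each step costs at most $2^{-L-2}$. The part of $\tilde\phi_z$ above frequency $\Omega$ has norm at most $2^{-L-1}$. Also $\|\phi_z-\phi_{z'}\|\le2^{-L-1}+2\pi d\,\Omega_0|z-z'|$, which provides $Z_1$. This proves (a). For (b), use Taylor polynomials of degree $O(s+L^3)$.

For (c), we have $\cos(2\pi\omega\cdot z)u_\xi=(u_{\xi+\omega}+u_{\xi-\omega})/2$. Translation by $\pm\omega$ changes $\log m_\theta$ on $S_\xi$ by at most $L^{O(1)}|\omega|/\rho_\xi$. The same bound therefore holds for $\log t$, and it clearly holds for $\log\rho$. For large $C$ it is at most $\gamma$. ∎

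The lemma covers the translates of a Gaussian of any fixed width $\delta\in[2^{-L},1]$. Here $m$ is proportional to $\exp(-\pi\delta^2\|\xi\|_2^2)$. Wherever $m\ge\theta$ we have $\delta^2|\xi|^2=O(L)$, so the gradient of $\log m$ is $O(L)/|\xi|$.

On the Fourier side, the same dictionary consists of Gaussian-windowed sinusoids with arbitrary real frequencies. The lemma also covers Matérn kernels, where $m$ is proportional to $(1+\delta^2\|\xi\|_2^2)^{-s/2}$ with $s>d/2$.

**3.2 Segmentlets** The segmentlets of [13] are digital segments that cross a vertical strip, with endpoints on a coarse grid. We treat a tapered, continuous version with arbitrary real endpoints:
$$\phi_{a,b}(x,y)\ \propto\ w(x)\,\sigma\Big(\frac{y-ax-b}{\delta}\Big),\qquad0<x<1,\quad y\in\mathbb R.$$
Here $(a,b)\in[-\frac12,\frac12]^2$, the taper is $w(x)=\exp(-1/(x(1-x)))$, and the thickness is any fixed $\delta\in[2^{-L},1]$. The profile $\sigma$ is $e^{-y^2}$ for a line, or $\mathrm{sgn}(y)e^{-|y|}$ for an edge.

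**COROLLARY 3.1.** *Theorem 2.1 applies to these segmentlets.*

*Proof.* Take the Fourier transform in $y$, with dual variable $\xi_2$, and substitute $\xi_1=x\xi_2$. After removing a fixed phase, this is an isometry of the kind required in Lemma 3.1, with
$$m(\xi)=c\sqrt\delta\;w(\xi_1/\xi_2)\,|\hat\sigma(\delta\xi_2)|\,|\xi_2|^{-1/2}$$
for a constant $c$. On the support of $m$ we have $|\xi|=|\xi_2|$, so the tail condition follows from the decay of $\hat\sigma$.

For $|\xi|\ge1$ every factor of $m$ is bounded above, so $m\ge\theta$ forces every factor to be at least $2^{-O(L)}$. Then $|(\log w)'|\le(\log w)^2=O(L^2)$, and the derivative of $\log|\hat\sigma(\delta\xi_2)|$ is $O(L)/|\xi_2|$. So the gradient of $\log m$ is $O(L^2)/|\xi|$. ∎

For an image divided into several strips, solve each strip for every budget, amplify the success probability by repetition, and allocate the terms by a knapsack computation.

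**3.3 Ridge Functions and Shallow Networks** Fix integers $k\ge2$ and $p\ge0$. In $L^2$ of the standard Gaussian measure on $\mathbb R^k$, consider the atoms
$$\phi_{a,b}(x)=(a\cdot x-b)_+^p,\qquad a\in S^{k-1},\quad|b|\le L.$$
These are threshold units for $p=0$ and ReLU units for $p=1$. The bound on $b$ is mild, since a unit with larger bias equals zero or a polynomial outside a set of measure $e^{-L^2/2}$.

**LEMMA 3.2.** *This dictionary has a local model of order $L$, with $d=k+1$ and $z=(a/2,\,b/(2L))$.*

*Proof.* We use the classical diagonalization of ridge functions by Hermite polynomials and spherical harmonics; compare [10]. Let $g$ be the one-dimensional Gaussian density and $h_i$ the orthonormal Hermite polynomials. We need the following standard facts [21]:
$$bh_i=\sqrt{i+1}\,h_{i+1}+\sqrt i\,h_{i-1},\qquad(gh_i)'=-\sqrt{i+1}\,gh_{i+1},\qquad\sqrt g\,|h_i|=O\big((i+1)^{-1/12}\big).\tag{3.1}$$

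Let $Y_{lm}$ be real spherical harmonics of degree $l$, orthonormal for the uniform probability measure. They satisfy $|Y_{lm}|\le(l+1)^{O(1)}$. The Funk–Hecke formula [3] gives
$$\langle h_n(a\cdot x),h_n(a'\cdot x)\rangle=(a\cdot a')^n=\sum_{l,m}\mu_{nl}Y_{lm}(a)Y_{lm}(a'),$$
where
$$\mu_{nl}=\frac{\Gamma(k/2)\,n!}{2^n\,\Gamma(\frac{n-l}2+1)\,\Gamma(\frac{n+l+k}2)}\tag{3.2}$$
for $l\le n$ with $l\equiv n\pmod2$, and $\mu_{nl}=0$ otherwise. Different degrees $n$ are orthogonal. Hence $h_n(a\cdot x)=\sum_{l,m}\sqrt{\mu_{nl}}\,Y_{lm}(a)e_{nlm}(x)$ for orthonormal polynomials $e_{nlm}$.

Expand $(s-b)_+^p=\sum_nf_n(b)h_n(s)$. For $n>p$, integrating by parts $p+1$ times gives
$$f_n(b)=c_n\,g(b)h_{n-p-1}(b),\qquad c_n=p!\sqrt{(n-p-1)!/n!}\,.$$

*The model.* Let $Z$ correspond to $S^{k-1}\times\mathbb R$ with measure $da\,db/g(b)$. For $n>p$ and all $l\equiv n\pmod 2$, define a mode $\lambda=(n,l,m)$ by
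$$u_\lambda=g(b)h_{n-p-1}(b)Y_{lm}(a),\qquad\rho_\lambda=1+l+\sqrt n,\qquad t_\lambda=\max(c_n\sqrt{\mu_{nl}},\ \theta).$$
Keep the modes with $\rho_\lambda\le12\Omega$. These $u_\lambda$ are orthonormal. Before truncation, they comprise exactly the products $gh_iY_{lm}$ of parity $(-1)^{p+1}$ under $z\mapsto-z$. For $l>n$, let the $e_\lambda$ be new orthonormal vectors, orthogonal to the signal space.

Add the $O(1)$ modes with $n\le p$ and $\mu_{nl}>0$. For these put $u_\lambda=f_n(b)Y_{lm}(a)$, $\rho_\lambda=1$ and $t_\lambda=\sqrt{\mu_{nl}}$.

*Diagonal form.* By (3.1), $f_n(b)^2=O(n^{-7/6})$ for $n>p$. So a suitable $\Omega=2^{O(L)}$ makes the part of $\phi_z$ above frequency $\Omega$ smaller than $2^{-L-3}$. A suitable $\theta=2^{-O(L)}$ makes the effect of the floor on the weights smaller than $2^{-L-3}$. The map $z\mapsto\tilde\phi_z$ is $2^{O(L)}$-Lipschitz, which provides $Z_1$.

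*Local rank.* Let $\rho_\lambda\le X$. On a cube of side $s/X$, the direction $a$ varies by $O(s/X)$ and $b$ varies by $2Ls/X$.

View $Y_{lm}$ as a homogeneous polynomial. By Kellogg's inequality [17], its derivative of order $r$ at a point of the sphere has norm at most $l^r\sup|Y_{lm}|$. Its $r$th Taylor term on the cube is therefore at most $2^{O(L)}O(s)^r/r!$.

By (3.1), the $r$th derivative of $gh_i$ is $O((X+\sqrt r)^r)$ for $i\le X^2$. For $n\le p$ and $r>p$ the same bound holds for $f_n$, since $f_n^{(p+1)}=\pm p!\,gh_n$. So polynomials of degree $(sL)^{O(1)}$ give accuracy $2^{-L^3}$, which proves (b).

*Slow variation.* Let $\lambda$, $\omega$ and $\gamma$ be as in (c). Write $\rho=\rho_\lambda$, so that $\rho\ge L^C$. For a large constant $c$ put
$$\zeta=cL^3|\omega|/\rho\le cL^{3-C}\gamma^2.$$
Write $2\pi\omega\cdot z=\pi\omega'\cdot a+\pi\omega''b/L$, and expand the cosine by the addition formula. Replace the factors in $a$ by Taylor polynomials of degree $\lfloor\zeta\rho\rfloor$, and those in $b$ by Taylor polynomials of degree $\lfloor\zeta\rho^2\rfloor$. Call the resulting polynomial $T$. It is even in $z$.

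On $Z_0$, a Taylor remainder of order $r$ is at most $O(|\omega|)^r/r!$. For the factors in $a$ this holds on all of $Z$. For the factors in $b$, (3.1) gives $\|b^ru_\lambda\|\le(2\sqrt{n+r})^r\le(3\rho)^r$ when $r\le\rho^2$, so the remainder in $L^2(Z)$ is at most $O(|\omega|\rho)^r/r!$. With our degrees, $Tu_\lambda$ is within $2^{-L^3}$ of $\cos(2\pi\omega\cdot z)u_\lambda$ in both senses.

Multiplication by a polynomial of degree $r$ changes a Hermite or harmonic degree by at most $r$, and $T$ preserves parity. So $Tu_\lambda$ is a combination of modes $(n',l',m')$ with
$$|l'-l|\le\zeta\rho,\qquad|n'-n|\le\zeta\rho^2.$$
For these modes, $\log\rho$ changes by $O(\sqrt\zeta)$.

It remains to compare weights. If both equal $\theta$ there is nothing to prove, so suppose that one of the two modes, with indices $(n_0,l_0)$, has weight above $\theta$. By (3.2),
$$\frac{\mu_{n,l+2}}{\mu_{nl}}=\frac{n-l}{n+l+k}\le e^{-l/n},\qquad\text{so}\qquad\mu_{nl}\le e^{-l(l-2)/(4n)}.$$
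Thus $l_0=O(\sqrt{Ln_0})$, and hence $\rho^2=O(Ln_0)$. For large $C$, the whole segment joining the two index pairs then satisfies $\rho^2=O(Ln)$ and $l\le2\rho\le n/2$.

Extend $\log(c_n^2\mu_{nl})$ to real $n$ and $l$ by the gamma function. From $(\log\Gamma)'(x)=\log x+O(1/x)$ we get, on this segment,
$$\partial_l\log(c_n^2\mu_{nl})=O\Big(\frac{l+1}n\Big)=O\Big(\frac L\rho\Big),\qquad\partial_n\log(c_n^2\mu_{nl})=O\Big(\frac1n+\frac{l^2}{n^2}\Big)=O\Big(\frac{L^2}{\rho^2}\Big).$$
So $\log t$ changes by $O(L^2\zeta)$, because the floor at $\theta$ can only reduce the change. For large $C$, both $O(\sqrt\zeta)$ and $O(L^2\zeta)$ are at most $\gamma$. ∎

Combining Lemma 3.2 with Theorem 2.1 gives the following.

**THEOREM 3.1.** *Fix $k$ and $p$. Let $B,K\ge1$, $0<\epsilon,\tau<1$ and $L=\log_2(BK/(\epsilon\tau))+O(1)$. Suppose we are given the Hermite coefficients, up to degree $2^{O(L)}$, of any function with $\|\mathbf A\|\le1$. In time $\exp((L/\epsilon)^{O(1)})$ we can find a network $\mathbf R$ of at most $(1+\epsilon)B$ units such that, with probability at least $9/10$,*
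$$\|\mathbf A-\mathbf R\|\le(1+\epsilon)\,\mathrm{opt}_{B,K}(\mathbf A)+\tau .$$

This is also a result on agnostic learning. Given Gaussian inputs with arbitrary labels in $[-1,1]$, take $\mathbf A$ to be the conditional mean of the label. Each $y_\lambda$ has an unbiased estimator of variance at most $1$. So $2^{O(L)}=(BK/(\epsilon\tau))^{O(1)}$ samples determine all of them to total $\ell^2$ error $\tau$ with high probability, which adds $O(\tau)$ to the bound.

## 4 Concluding Remarks

Small coherence makes approximation tractable because any two atoms interact weakly. Our results rest on a different property: atoms may interact arbitrarily strongly, provided that their cancellations survive smooth localization. Several questions remain.

The exponent of $L/\epsilon$ in our running time grows with the dimension, and the algorithm is not practical. Is there a polynomial-time scheme? The extra $\epsilon B$ terms come only from atoms that lie near a cut. We do not know whether they can be avoided, or whether the dependence on $K$ and $\tau$ can be removed.

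Sharp boundaries are not covered. For untapered segments, or ridge functions on a disk, the eigenvalues drop abruptly at the edge of a cone of frequencies, and slow variation fails. Our models also do not cover Gabor dictionaries, or dictionaries that mix many lengths, such as beamlets and wavelet packets.
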